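\documentclass[runningheads,12pt]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{latexsym}
\usepackage{amssymb}
\usepackage{amsmath}

\title{A Short Proof that the $\Box\exists\Box\forall$ Fragment is Decidable over Increasing Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\section{Intro}

In a bundled fragment of first-order modal logic, a quantifier may occur only next to a modality. Wang \cite{Wang} introduced the first such fragment. The main result of Liu \cite{Liu} is that, with both bundles $\Box\exists$ and $\Box\forall$, satisfiability over increasing domain models is decidable. Liu's proof adapts the tableau of \cite{PRW}, and the later proofs for the larger loosely bundled fragment \cite{LPRW} and for $\exists\Box$ with $\Box\exists$ \cite{JP} also use tableaux. We give a proof that needs no calculus. The table shows what is covered, always over increasing domains.

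\begin{center}
\begin{tabular}{|c|c|c|}
\hline
Fragment & By tableau & In this note \\
\hline
$\Box\exists$ with $\Box\forall$ & Decidable \cite{Liu,LPRW} & Decidable, in 2NExpTime (Corollary \ref{cor:dec}) \\
 & & 2NExpTime-hard (Theorem \ref{thm:hard}) \\
\hline
$\exists\Box$ with $\forall\Box$ & Decidable \cite{PRW} & Decidable (Remark \ref{rem:other}) \\
\hline
\end{tabular}
\end{center}

We cut a given model down to a small one by picking finitely many worlds, then finitely many elements, once for each level of modal depth. One induction, with one non-trivial case, shows that truth is preserved. Formulas are never rewritten, so there is no normal form, renaming or substitution, and no soundness or completeness to prove. The whole argument is Theorem \ref{thm:small} and Corollary \ref{cor:dec}.

The ingredients are classical: the choice of witnesses in the L\"owenheim--Skolem theorem, and the selection method of modal logic \cite[Section 2.3]{BRV}. The selection stays finite for the same reason as in stratified many-sorted logic \cite{ARS}. That finite models for bundled fragments are tied to the absence of $\forall\exists$ patterns at a single world is pointed out in \cite{LPRW,JP}.

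There are two supplements, neither of which is used for decidability. Liu phrases the result as a criterion in terms of open tableaux, so we prove that statement too (Theorem \ref{thm:tab}), by a condensed form of the usual argument. We also prove a matching lower bound, which shows that the short proof loses nothing in complexity.

\section{Languages}

\begin{definition}[$\mathcal{L}_{\Box\exists\Box\forall}$]
Fix a countable set $\mathbf{P}$ of predicates of arbitrary arities and a countably infinite set $\mathbf{X}$ of variables. The formulas are
$$\varphi::= P\overline{x}\mid \neg\varphi\mid (\varphi\land\varphi)\mid \Box Qx\varphi \qquad (Q\in\{\exists,\forall\}).$$
\end{definition}

This language contains both $\mathcal{L}_{\Box\exists}$ and $\mathcal{L}_{\Box\forall}$. The other connectives are defined as usual, with $\Diamond\forall x\varphi:=\neg\Box\exists x\neg\varphi$ and $\Diamond\exists x\varphi:=\neg\Box\forall x\neg\varphi$. The \textbf{depth} of a formula is the greatest number of nested bundles in it. Taking $Qx\Box\varphi$ in place of $\Box Qx\varphi$ gives $\mathcal{L}_{\exists\Box\forall\Box}$.

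\section{Semantics}

\begin{definition}[Increasing domain models]
A model $\mathcal{M}=(W,R,D,\delta,\{V_w\}_{w\in W})$ consists of a non-empty set $W$ of worlds, a relation $R\subseteq W^2$, a set $D$ of elements, non-empty local domains $\delta(w)\subseteq D$ with $\delta(w)\subseteq\delta(v)$ whenever $wRv$, and a relation $V_w(P)\subseteq D^k$ for each world $w$ and $k$-ary predicate $P$.
\end{definition}

We write $R(w)$ for $\{v\mid wRv\}$. A \textbf{valuation} is a map $\sigma:\mathbf{X}\to D$, and $\sigma(d/x)$ is $\sigma$ with its value at $x$ changed to $d$.

\begin{definition}[Semantics]
The connectives are classical, and a bundle is read as its two operators in turn:
\begin{align*}
\mathcal{M},w,\sigma\vDash P\overline{x} &\iff \sigma(\overline{x})\in V_w(P),\\
\mathcal{M},w,\sigma\vDash \Box\varphi &\iff \forall v\in R(w):\ \mathcal{M},v,\sigma\vDash\varphi,\\
\mathcal{M},w,\sigma\vDash Qx\varphi &\iff Qd\in\delta(w):\ \mathcal{M},w,\sigma(d/x)\vDash\varphi.
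\end{align*}
A formula is \textbf{satisfiable} if it holds at some $\mathcal{M},w,\sigma$ where $\sigma$ takes its values in $\delta(w)$.
\end{definition}

The requirements that local domains be non-empty and contain the values of $\sigma$ are those of \cite{PRW}, and are implicit in the proof in \cite{Liu}. The proofs of Theorem \ref{thm:small} and Corollary \ref{cor:dec} also work if both are dropped.

\section{Decidability results}

Consider a statement ``$Qs\in S: F(s)$''. Call $s\in S$ \textbf{decisive} if it is an example (when $Q=\exists$) or a counterexample (when $Q=\forall$). The truth value of the statement is determined by whether a decisive element exists. Hence:
\begin{quote}
$(*)$ The truth value is unchanged if $S$ is replaced by any subset that contains a decisive element whenever $S$ does.
\end{quote}

\begin{theorem}\label{thm:small}
Let $\theta\in\mathcal{L}_{\Box\exists\Box\forall}$ have length at most $n$, where $n\geq2$. If $\theta$ is satisfiable in an increasing domain model, then it is satisfiable in one with at most $f(n)=n^{(2n+4)^n}$ worlds and at most $f(n)$ elements.
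\end{theorem}

\begin{proof}
Let $\mathcal{M},w_0,\sigma_0\vDash\theta$, and let $h<n$ be the depth of $\theta$. Restrict all valuations to a non-empty set $X$ of at most $n$ variables that includes those of $\theta$.

Put $W_0=\{w_0\}$ and $D_0=\sigma_0[X]$. For $i=0,\dots,h-1$ take the following two steps. In each of them, $\Box Qx\varphi$ ranges over all bundled subformulas of $\theta$, and $\sigma$ over all maps $X\to D_i$.
\begin{enumerate}
\item For each $w\in W_i$, pick a decisive world, if there is one, for the statement
``$\forall v\in R(w):\mathcal{M},v,\sigma\vDash Qx\varphi$''. The worlds picked form $W_{i+1}$.
\item For each $v\in W_{i+1}$, pick a decisive element, if there is one, for the statement
``$Qd\in\delta(v):\mathcal{M},v,\sigma(d/x)\vDash\varphi$''. Add the elements picked to $D_i$ to form $D_{i+1}$.
\end{enumerate}

Let $\mathcal{N}$ have the elements $D_h$ and the worlds $(i,w)$ with $i\leq h$ and $w\in W_i$. The successors of $(i,w)$ are the worlds $(i+1,v)$ with $wRv$. Its local domain is $\delta(w)\cap D_i$, and its predicates are those of $w$ restricted to $D_h$. These local domains increase along edges. They all contain $D_0$, since every world picked is reachable from $w_0$. So $\mathcal{N}$ is an increasing domain model.

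We claim that for all $w\in W_i$, all $\sigma:X\to D_i$ and all subformulas $\psi$ of $\theta$ of depth at most $h-i$,
$$\mathcal{M},w,\sigma\vDash\psi\iff\mathcal{N},(i,w),\sigma\vDash\psi.$$
Use induction on $\psi$. Atoms and connectives are immediate. If $\psi=\Box Qx\varphi$, then $i<h$ and
\begin{align*}
&\mathcal{M},w,\sigma\vDash\psi\\
\iff{}& \forall v\in R(w)\cap W_{i+1}\ \ Qd\in\delta(v):\ \mathcal{M},v,\sigma(d/x)\vDash\varphi\\
\iff{}& \forall v\in R(w)\cap W_{i+1}\ \ Qd\in\delta(v)\cap D_{i+1}:\ \mathcal{M},v,\sigma(d/x)\vDash\varphi\\
\iff{}& \forall v\in R(w)\cap W_{i+1}\ \ Qd\in\delta(v)\cap D_{i+1}:\ \mathcal{N},(i+1,v),\sigma(d/x)\vDash\varphi\\
\iff{}& \mathcal{N},(i,w),\sigma\vDash\psi.
\end{align*}
The first two equivalences are $(*)$ with steps 1 and 2 respectively. The third is the induction hypothesis, which applies because $\sigma(d/x)$ maps into $D_{i+1}$. The last is the definition of $\mathcal{N}$. This proves the claim, and so $\mathcal{N},(0,w_0),\sigma_0\vDash\theta$.

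Finally we count. If $|W_i|,|D_i|\leq b$ with $b\geq n$, each step picks at most $nb^n\leq b^{n+1}$ objects per world. Thus $|W_{i+1}|\leq b^{n+2}$ and $|D_{i+1}|\leq b+b^{2n+3}\leq b^{2n+4}$. Hence $|W_i|,|D_i|\leq n^{(2n+4)^i}$, and summing over $i\leq h<n$ gives the bound. \qed
\end{proof}

\begin{corollary}\label{cor:dec}
Over increasing domain models, satisfiability of $\mathcal{L}_{\Box\exists\Box\forall}$ formulas is decidable, and lies in 2NExpTime.
\end{corollary}

\begin{proof}
Only the predicates of $\theta$ matter. So, up to isomorphism, there are finitely many models within the bound, and we can test them all. Guessing one and evaluating $\theta$ in it takes time $f(n)^{O(n)}=2^{2^{O(n\log n)}}$. \qed
\end{proof}

This completes the proof of decidability. Bundling is what allows step 2 to stop after one round: an element picked there becomes a parameter only for quantifiers at later levels. Increasing domains are what allow us to leave that element out of the earlier levels.

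\begin{remark}\label{rem:other}
For $\mathcal{L}_{\exists\Box\forall\Box}$, exchange the two steps. First form $D_{i+1}$ by adding decisive elements for the subformulas $Qx\Box\varphi$, for all $w\in W_i$ and $\sigma:X\to D_i$. Then form $W_{i+1}$ from decisive successors for the corresponding $\Box\varphi$, for all $w\in W_i$ and $\sigma:X\to D_{i+1}$. Give $(i,w)$ the local domain $\delta(w)\cap D_{i+1}$, where $D_{h+1}=D_h$. The same claim follows from two uses of $(*)$, and the sizes are again computably bounded. This reproves decidability of that fragment over increasing domains \cite{PRW}.
\end{remark}

We now turn to the tableau formulation \cite[Theorem 2]{Liu}. A formula is in \textbf{PNF} if it is built from literals by $\land$, $\lor$, $\Box Qx$ and $\Diamond Qx$. A \textbf{label} is a pair $(\Gamma,Y)$, where $\Gamma$ is a finite set of PNF formulas and $Y$ is a finite non-empty set of variables containing the free variables of $\Gamma$. Labels must be \textbf{clean}: the quantifiers in $\Gamma$ bind pairwise distinct variables, all outside $Y$. A single formula is clean if this holds with $Y$ its set of free variables. (Labels in \cite{Liu} also carry a world name, and record $Y$ as the identity map on $Y$.)

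\begin{definition}[Tableau]
Rule $(\land)$ replaces a conjunction in $\Gamma$ by both conjuncts, and rule $(\lor)$ replaces a disjunction by one disjunct. Suppose neither applies. Let $Y'$ be $Y$ together with every $x$ for which $\Gamma$ contains a formula $\Box\exists x\varphi$ or $\Diamond\exists x\varphi$. Put
$$I(\exists x\varphi)=\{\varphi\},\qquad I(\forall x\varphi)=\{\varphi[y/x]\mid y\in Y'\},\qquad \Delta_\chi=\{\chi\}\cup\{\rho\mid\Box\rho\in\Gamma\},$$
where each instance $\varphi[y/x]$ receives fresh bound variables. Rule $(BR)$ creates the child $(\bigcup_{\rho\in\Delta_\chi}I(\rho),Y')$ for each $\Diamond\chi\in\Gamma$. If $\Gamma$ has $\Box$-formulas but no $\Diamond$-formula, rule $(END)$ deletes them.

An \textbf{open tableau} is a finite tree built by these rules whose leaves contain only literals, and in which no label contains an atom and its negation.
\end{definition}

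Here we read the side conditions of $(BR)$ and $(END)$ in \cite{Liu} as asking for at least one $\Diamond$-formula, respectively $\Box$-formula, of either kind. Otherwise no rule would apply to $\Diamond\exists xPx$.

\begin{theorem}\label{thm:tab}
Let $\theta$ be a clean PNF formula, and let $Y_0$ consist of its free variables and one variable $z$ not occurring in it. Then $\theta$ is satisfiable in an increasing domain model iff $(\{\theta\},Y_0)$ is the root of an open tableau.
\end{theorem}

\begin{proof}
Suppose $\theta$ is satisfiable. Each rule lowers the depth of a label, or keeps it and lowers the total length, so rule application terminates. A satisfiable set contains no complementary literals. It therefore suffices to keep all labels satisfiable, and only $(BR)$ needs an argument.

Let $\Gamma$ hold at $w$ under a valuation into $\delta(w)$, and let $\Diamond\chi\in\Gamma$. Some successor $v$ satisfies $\Delta_\chi$. For each $\exists x\varphi\in\Delta_\chi$, reassign $x$ to a witness in $\delta(v)$. By cleanness this affects no other member of $\Delta_\chi$. All values lie in $\delta(v)$, so the universal members imply their instances. Thus the child holds at $v$.

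Conversely, take an open tableau. We show, from the leaves to the root, that for each label $(\Gamma,Y)$ the set $\Gamma$ holds under the identity valuation at a world with local domain $Y$, in a model with $D=\mathbf{X}$. For $(\land)$ and $(\lor)$ use the child's model. In all other cases take a new world with local domain $Y$ at which exactly the atoms in $\Gamma$ are true. By openness it satisfies the literals of $\Gamma$. At a leaf or at $(END)$, give it no successors.

At $(BR)$, let its successors be the worlds obtained for the children, in copies of their models with disjoint sets of worlds. Each successor has local domain $Y'\supseteq Y$, so $I(\rho)$ implies $\rho$ there. Hence the successor for $\Diamond\chi$ satisfies $\Delta_\chi$, and all bundled formulas of $\Gamma$ hold at the new world. At the root, finally, reassign the variables outside $Y_0$ to $z$. \qed
\end{proof}

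\section{Hardness Results}

To see that Corollary \ref{cor:dec} is optimal, we use the following standard fact, obtained by applying \cite[Theorem 6.1.2]{BGG} to a machine running in doubly exponential time. There are a finite set $T$ and relations $H,K\subseteq T^2$ for which this problem is 2NExpTime-hard: given $k$ in unary and $t_0,\dots,t_r\in T$ with $r\leq k$, and writing $m=2^{2^k}$, is there a \textbf{tiling} $\tau:\mathbb{Z}_m^2\to T$ with
$$(\tau(p,q),\tau(p+1,q))\in H,\qquad(\tau(p,q),\tau(p,q+1))\in K,\qquad\tau(j,0)=t_j$$
for all $p,q\in\mathbb{Z}_m$ and $j\leq r$? We build a chain of length $m$ by forming pairs $k$ times, a device used for weakly acyclic database dependencies in \cite{CGP}.

\begin{theorem}\label{thm:hard}
Over increasing domain models, satisfiability of $\mathcal{L}_{\Box\exists\Box\forall}$ formulas is 2NExpTime-hard, already with predicates of arity at most three.
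\end{theorem}

\begin{proof}
The variables $o,e_0,\dots,e_k$ will remain free. Let $\beta$ be the conjunction of the following formulas, where $i$ ranges over $0,\dots,k-1$:
\begin{gather}
Soe_0,\qquad Se_ko,\qquad C_iooo,\qquad C_ie_ie_ie_{i+1},\label{a}\\
C_ixyz\land C_ixy'z'\land Syy'\to Szz',\qquad C_ixe_iz\land C_ix'oz'\land Sxx'\to Szz',\label{b}\\
\textstyle\bigvee_{t\in T}P_txy,\label{c}\\
\neg(Sxx'\land P_txy\land P_{t'}x'y)\quad\text{for }(t,t')\notin H,\label{d}\\
\neg(Syy'\land P_txy\land P_{t'}xy')\quad\text{for }(t,t')\notin K,\label{e}\\
N_0o,\qquad N_jx\land Sxx'\to N_{j+1}x'\ \ (j<r),\qquad N_jx\to P_{t_j}xo\ \ (j\leq r).\label{f}
\end{gather}
Let a bare $\Box$ or $\Diamond$ stand for a bundle with a vacuous quantifier. With $\ell=3k+6$, put
\begin{multline*}
\theta=\Diamond^\ell\top\ \land\ \bigwedge_{i<k}\Box^{3i}\,\Box\forall x\,\Box\forall y\,\Box\exists z\,\Box^{\ell-3i-3}C_ixyz\\
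\land\ \Box^{3k}\,\Box\forall x\,\Box\forall y\,\Box\forall z\,\Box\forall x'\,\Box\forall y'\,\Box\forall z'\,\beta.
\end{multline*}
This formula can be written down in polynomial time. Let $m_i=2^{2^i}$.

Given a tiling $\tau$, take one reflexive world with domain $\mathbb{Z}_m$. Interpret $o$ as $0$, $e_i$ as $m_i-1$, $Sxy$ as $y=x+1$, $C_ixyz$ as $z=m_ix+y$, $N_j$ as $\{j\}$, and $P_t$ as $\tau^{-1}(t)$. Then (\ref{a})--(\ref{f}) hold for all values of $x,y,z,x',y',z'$, and $\theta$ is true.

Conversely, let $\theta$ hold at $w_0$. Take a path $w_0Rw_1R\cdots Rw_\ell$, read all predicates at $w_\ell$, and identify $o,e_0,\dots,e_k$ with their values in $\delta(w_0)$. Since domains increase, $\beta$ holds for all values of $x,y,z,x',y',z'$ in $\delta(w_{3k})$. Likewise, for $i<k$ and $a,b\in\delta(w_{3i})$ there is $c\in\delta(w_{3i+3})$ with $C_iabc$.

We claim that for each $i\leq k$ there is a sequence $o=a_0,\dots,a_{m_i-1}=e_i$ in $\delta(w_{3i})$, possibly with repetitions, whose consecutive terms are related by $S$. For $i=0$ take $o,e_0$. Given the sequence for $i<k$, choose $c_{pq}\in\delta(w_{3i+3})$ with $C_ia_pa_qc_{pq}$, and list these $m_i^2=m_{i+1}$ terms in the lexicographic order of $(p,q)$. By (\ref{a}) we may choose $o$ as the first and $e_{i+1}$ as the last. By (\ref{b}) consecutive terms are related by $S$.

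Take the sequence for $i=k$. Since $Se_ko$ holds, we have $Sa_pa_{p+1}$ for all $p\in\mathbb{Z}_m$. By (\ref{c}) we can choose $\tau(p,q)$ with $P_{\tau(p,q)}a_pa_q$, and by (\ref{f}) we can take $\tau(j,0)=t_j$ for $j\leq r$. By (\ref{d}) and (\ref{e}), $\tau$ is a tiling. \qed
\end{proof}

\begin{corollary}
Over increasing domain models, satisfiability of $\mathcal{L}_{\Box\exists\Box\forall}$ formulas is 2NExpTime-complete. The bound in Theorem \ref{thm:small} cannot be lowered to $2^{n^{O(1)}}$.
\end{corollary}

\begin{proof}
The first part combines Corollary \ref{cor:dec} and Theorem \ref{thm:hard}. A bound $2^{n^{O(1)}}$ would put the problem in NExpTime, contrary to the nondeterministic time hierarchy theorem. \qed
\end{proof}

\end{document}
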